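# Minimax Rates and Uniform Inference for Sparse 2SLS with Correlated First-Stage Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear triangular model, many regressors can be appreciably endogenous only if their first-stage errors are strongly correlated. We determine what this correlation costs. Let there be $p$ endogenous regressors and $d$ instruments, with approximate sparsity $k_1$ in the first stage and $k_2$ in the main equation. For every strength of correlation we obtain the minimax rates for the coefficient vector and for a single coefficient, apart from a constant-factor window of sample sizes around one threshold.

When the correlation is unrestricted, the $l_2$ rate is $\sqrt{k_2\log d/n}$ above the threshold $n\asymp k_1k_2\log d$ and gains the term $k_1\sqrt{k_2}\log d/n$ below it. The rate can therefore jump by a power of $n$ inside the region of consistency. In the same model, one coefficient is $\sqrt n$-estimable if and only if $k_1k_2^2\log^2d=O(n)$. Under the corresponding $o(n)$ condition and nondegenerate noise, convex programs yield confidence intervals that are valid uniformly in the coefficients of both stages.

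We assume sub-Gaussian tails, a strong and well-conditioned pool of instruments independent of the first-stage errors, and $n\gtrsim(k_2+k_1\sqrt{k_2})\log d$. The lower bounds require $p\ge n^3$ and $2p\le d\le p^2$.

*JEL Classification:* C13, C26, C55

*Keywords:* High-dimensional statistics; endogeneity; two-stage least squares; minimax rates; uniform inference

## 1 Introduction

This paper asks how accurately a sparse model with many endogenous regressors can be estimated, by any method. The main equation and the first-stage equations are
$$Y_i=X_i\beta^*+\epsilon_i,\qquad X_{ij}=Z_i\pi_j^*+\eta_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p.\tag{1}$$
The $1\times d$ vector $Z_i$ pools all distinct instruments, and $\epsilon_i$ may be correlated with every $\eta_{ij}$. Each $\pi_j^*$ is approximately $k_1$-sparse and $\beta^*$ is approximately $k_2$-sparse.

Zhu (2018) applies the Lasso in both stages and obtains an $l_2$ bound of order $(|\beta^*|_1\vee1)\sqrt{k_1k_2\log d/n}$. An earlier version of that work (Zhu, 2013) calls for a minimax lower bound. The published version sketches a de-biasing procedure, which needs at least $k_1^2k_2^2\log^2d=o(n)$ and a minimum size for the large first-stage coefficients. It leaves open inference that is uniform in both $\beta^*$ and the $\pi_j^*$.

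Other work imposes further structure.

- Lin, Feng and Li (2015) analyze two-stage regularization with bounded $l_1$ norms in both stages.
- Gold, Lederer and Tao (2020) obtain asymptotic normality under such norm bounds and a sparse inverse of the Gram matrix of the projected regressors.
- Gautier, Rose and Tsybakov (2018) avoid the first stage and express their bounds through sensitivity constants.
- Belloni, Hansen and Newey (2022) obtain uniform inference when those constants are favorable and the orthogonalized instruments are sparse.

For exogenous regressors, the optimal rates are $\sqrt{k_2\log p/n}$ for the vector (Raskutti, Wainwright and Yu, 2011) and $n^{-1/2}+k_2\log p/n$ for one coefficient (Cai and Guo, 2017). We know of no published counterpart for (1) that is sharp in both $k_1$ and $k_2$.

Our starting point is a detail of Zhu's simulations. There the first-stage errors are uncorrelated, and their correlation $\varrho$ with $\epsilon_i$ cannot be raised above $0.05$ when $p=400$. The obstruction is general. If $s$ errors of unit variance each have correlation $\varrho$ with $\epsilon_i$, the Cauchy–Schwarz inequality shows that their covariance matrix has an eigenvalue of at least $s\varrho^2$. Widespread endogeneity thus requires an unbounded spectrum. Zhu's theory allows this, because it restricts only the marginal tails of the $\eta_{ij}$.

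We measure the correlation by a parameter $V\in[1,\infty]$. For Gaussian errors, $V$ bounds the largest eigenvalue of their covariance matrix up to a constant. Put
$$\tau=\sqrt{\frac{\log d}{n}},\qquad \delta=\sqrt{k_1}\,\tau,\qquad \zeta=\delta^2\sqrt{k_2(V\wedge k_2)},\tag{2}$$
and, for a small constant $c_0$,
$$L=\begin{cases}k_2\tau,&\zeta\le c_0,\\ k_2(\tau+\delta^2),&\zeta>c_0,\end{cases}\qquad \Phi(L)=\min\big\{\delta\sqrt L,\ \delta L,\ \delta^2\sqrt V\,L\big\}.\tag{3}$$
Under the assumptions and dimension conditions of Section 2, and outside the window $c_0<\zeta<25$, we prove that the minimax rates are
$$\frac{L}{\sqrt{k_2}}\ \text{ for }\beta^*\text{ in }l_2,\qquad\qquad \frac1{\sqrt n}+\tau L+\Phi(L)\ \text{ for one coefficient}.\tag{4}$$

Two consequences stand out for unrestricted correlation, $V=\infty$. First, when $k_1\gg k_2\gg1$, the $l_2$ rate falls from $k_2^{-1/2}$ to $k_1^{-1/2}$ as $n$ passes through a constant-factor neighborhood of $k_1k_2\log d$. Second, the boundary for $\sqrt n$-inference is $k_1k_2^2\log^2d\asymp n$. Such inference can be impossible even when both sparsity levels are far below $\sqrt n$. Our upper bounds need no bound on $|\beta^*|_1$, no minimum coefficient size and no sparse inverse.

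The lower bounds come from a block of regressors that share a shock. The detectable instruments move all contrasts within the block. The block total is separately identified only by many instruments, each of which is hidden by the shock. Identification is strong in the population, but the sample does not reveal which instruments provide it. The upper bounds refit the first stage for linear combinations of regressors and use the size of the residuals as an additional restriction.

Several tools are borrowed.

- The second stage is a Dantzig selector (Candès and Tao, 2007). It combines moment and residual restrictions, as Gautier, Rose and Tsybakov (2018) do, with split-sample Lasso instruments, as in Belloni, Chen, Chernozhukov and Hansen (2012).
- De-biasing follows Zhang and Zhang (2014), and the use of approximate balance in place of a sparse inverse is due to Javanmard and Montanari (2014). Our iteration on fresh subsamples adapts the golfing scheme of Gross (2011) and Candès and Plan (2011).
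- The lower bounds use the second-moment method for sparse mixtures, as in Ingster, Tsybakov and Verzelen (2010).

Section 2 presents the procedures and theorems, Section 3 gives examples, and Section 4 lists what remains open. Proofs are in Appendices A and B.

**Notation.** We write $|v|_q$ for the $l_q$ norm, $e_j$ for a coordinate vector, and $|U|_\Psi=\sup_{r\ge1}r^{-1/2}(E|U|^r)^{1/r}$. For a matrix $A$, $A_j$ is its $j$th column, $|A|_\infty$ its largest absolute entry, and $|A|_{op}$ its operator norm. Let $\Pi^*=(\pi_1^*,\dots,\pi_p^*)$, $X_i^*=Z_i\Pi^*$, $M=E(Z_i^TX_i)$ and $\Gamma=E(X_i^{*T}X_i^*)$.

The sample is split into four disjoint folds $I_1,\dots,I_4$ of size $m=\lfloor n/4\rfloor$. On fold $l$,
$$\langle f,g\rangle_{(l)}=\frac1m\sum_{i\in I_l}f_ig_i,\qquad \|f\|_{(l)}^2=\langle f,f\rangle_{(l)},\qquad \hat M_{(l)}=\frac1m\sum_{i\in I_l}Z_i^TX_i.$$

The tuning constants $K_1,\dots,K_6$ are chosen in this order, each large enough in terms of its predecessors and the constants $\rho,\kappa$ of Assumption 2.2. Then $c_0\le1$ is chosen small enough. The positive constants $c,C$ may change from line to line. They depend only on $\rho,\kappa$ and the tuning constants already in use, and not on $c_0$.

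## 2 High-dimensional 2SLS estimation and inference

The first stage is the Lasso on the first fold:
$$\hat\pi_j\in\arg\min_\pi\ \tfrac12\|X_j-Z\pi\|_{(1)}^2+K_1\tau|\pi|_1,\qquad \hat\Pi=(\hat\pi_1,\dots,\hat\pi_p).\tag{5}$$
Let $g(\beta)=m^{-1}\sum_{i\in I_2}Z_i^T(Y_i-X_i\beta)$. Given a $d\times p$ matrix $A$ computed from the first fold, let $\hat\beta(A)$ minimize $|\beta|_1$ subject to
$$|A^Tg(\beta)|_\infty\le K_4\tau,\qquad |g(\beta)|_\infty\le K_4\tau,\qquad \max_{l=1,2}\|Y-X\beta\|_{(l)}\le K_4.\tag{6}$$
The first constraint uses the fitted regressors as instruments. The second controls what the first stage has missed. The third controls directions in which the first-stage errors have large variance. Throughout, ties are broken by smallest Euclidean norm and an infeasible program returns zero.

### 2.1 Finite sample bounds

**Assumption 2.1.** The vectors $(Z_i,\eta_i,\epsilon_i)$ are i.i.d. and centered, $E(Z_i\epsilon_i)=0$, and $\eta_i=(\eta_{i1},\dots,\eta_{ip})$ is independent of $Z_i$.

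**Assumption 2.2.** For constants $\rho\ge1\ge\kappa>0$ and all unit vectors $u\in\mathbb R^d$, $v\in\mathbb R^p$:

(i) $|\epsilon_i|_\Psi$, $\max_j|\eta_{ij}|_\Psi$, $|Z_iu|_\Psi$ and $|X_i^*v|_\Psi$ are at most $\rho$;

(ii) $E(Z_iu)^2\ge\kappa$ and $E(X_i^*v)^2\ge\kappa$;

(iii) $|\eta_iv|_\Psi\le\rho\sqrt V$.

Part (iii) is void when $V=\infty$. Parts (i) and (ii) imply $d\ge p$, $\kappa I\preceq\Gamma\preceq2\rho^2I$ and $|\Pi^*|_{op}+|M|_{op}\le C$. Also $\Gamma=M^T\Pi^*$.

These conditions are stronger than those of Zhu (2018) in that the draws are identically distributed, $\eta_i$ is independent of $Z_i$, and the conditions on instruments apply to the whole pool rather than to each regressor's own list.

**Assumption 2.3.** For positive integers $k_1$ and $k_2$,
$$\max_j\sum_{l=1}^d\min\{|\pi^*_{jl}|/\tau,1\}\le k_1,\qquad \sum_{j=1}^p\min\{|\beta_j^*|/\tau,1\}\le k_2.$$

This includes exact sparsity. For the first stage it matches conditions (7) and (18) of Zhu (2018) up to constants. We use the same threshold for $\beta^*$. Let $\mathcal P$ be the class of models (1) satisfying Assumptions 2.1–2.3.

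**Assumption 2.4.** $d\ge n\ge 4$ and $\sqrt{k_2}(\tau+\delta^2)\le c_0$.

When $V<k_2$, there is one regime in which we modify $\hat\Pi$ before using it. Let $\mathcal C=\{v:|v|_1\le4\sqrt{k_2}|v|_2\}$, and let $\tilde\Pi$ be a matrix $A$ satisfying
$$\max_j|A_j-\hat\pi_j|_1\le K_2k_1\tau,\qquad |A|_{op}\le K_3,\tag{7}$$
$$v^TA^T\hat M_{(1)}v\ge\tfrac\kappa2|v|_2^2\quad\text{for all }v\in\mathcal C.\tag{8}$$
If $k_2\tau\le c_0$, we replace (8) by the semidefinite constraint
$$\tfrac12\big(A^T\hat M_{(1)}+\hat M_{(1)}^TA\big)+\Lambda\succeq\kappa I\quad\text{for some symmetric }\Lambda\text{ with }|\Lambda|_\infty\le K_3\tau.\tag{9}$$
This is the sparse eigenvalue certificate of d'Aspremont et al. (2007). It implies (8), because $|v^T\Lambda v|\le16K_3k_2\tau|v|_2^2$ on $\mathcal C$.

Set $\hat\beta=\hat\beta(\tilde\Pi)$ if $k_1\tau>1$ and $\zeta\le c_0<k_2\delta^2$. Otherwise set $\hat\beta=\hat\beta(\hat\Pi)$.

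**Theorem 2.1 (Finite sample bounds).** *Under Assumptions 2.1–2.4, with probability at least $1-C/d$,*
$$|\hat\beta-\beta^*|_2\le CL/\sqrt{k_2},\qquad |\hat\beta-\beta^*|_1\le CL,\qquad \|X(\hat\beta-\beta^*)\|_{(1)}\le C.$$

If $V\ge k_2$, then $\zeta=k_2\delta^2$ and $\tilde\Pi$ is never used. The estimator then consists of $p$ Lasso regressions and one second-order cone program. Its tuning involves none of $k_1$, $k_2$, $V$ or $|\beta^*|_1$.

For general $V$, every step is a quadratic, cone or semidefinite program of polynomial size, with one exception. When $k_1\tau>1$, $k_2\tau>c_0$ and $\zeta\le c_0$, we use (8), for which we claim no efficient algorithm.

### 2.2 De-biasing a single coefficient

To estimate $\beta_j^*$, we seek a vector $a$ of bounded norm such that $M^Ta\approx e_j$. The ideal choice $\Pi^*\Gamma^{-1}e_j$ need not be sparse, and we do not try to estimate it. We only make $(e_j-M^Ta)^Tv$ small relative to the norm
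$$N(v)=\Big(\tau+\frac{\Phi(L)}L\Big)|v|_1+\Phi(L)\,\|Xv\|_{(1)}.\tag{10}$$
The building block is a first stage refitted for a linear combination of regressors:
$$\hat\pi(v)\in\arg\min_u\big\{\|Xv-Zu\|_{(1)}:\ |u-\hat\Pi v|_1\le K_2k_1\tau|v|_1\big\}.\tag{11}$$

**The de-biasing algorithm**

1. (Initialization) Let $T=\lceil K_6\log n\rceil$. Take disjoint blocks of $I_3$ of sizes $\lfloor m/(2(t+1)^2)\rfloor$, $t=0,\dots,T-1$. Let $\hat M_{3,t}$ be the average of $Z_i^TX_i$ over block $t$. Set $a_0=0$, $\hat r_0=e_j$ and $\lambda_0=K_5$.

2. (Iteration) For $t=0,\dots,T-1$, compute
$$h_t=\arg\min_h\ \tfrac12|h-\hat r_t|_2^2+\lambda_tN(h),\qquad u_t=\frac{\hat\pi(h_t)}{2\rho^2},$$
$$a_{t+1}=a_t+u_t,\qquad \hat r_{t+1}=\hat r_t-\hat M_{3,t}^Tu_t,\qquad \lambda_{t+1}=\lambda_t+K_5(t+1)^2|u_t|_2.$$

3. (Correction) With $a=a_T$, return
$$\tilde\beta_j=\hat\beta_j+\langle Za,\,Y-X\hat\beta\rangle_{(4)},\qquad \hat\sigma^2=\frac1m\sum_{i\in I_4}(Z_ia)^2(Y_i-X_i\hat\beta)^2.$$

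The blocks are nonempty because Assumption 2.4 forces $n$ to be large. The algorithm solves $O(\log n)$ convex programs and uses the class parameters $k_1,k_2,V$.

**Theorem 2.2 (One coefficient).** *Under Assumptions 2.1–2.4, for each $j$, with probability at least $1-C/d$ we have $|a|_2\le C$ and*
$$\big|\tilde\beta_j-\beta_j^*-\langle Za,\epsilon\rangle_{(4)}\big|\le C\{\tau L+\Phi(L)\}.$$
*Given the first three folds, $\langle Za,\epsilon\rangle_{(4)}$ has mean zero and variance at most $C|a|_2^2/n$.*

### 2.3 Optimality

Let $L_-=k_2\tau$ if $\zeta<25$, and $L_-=k_2(\tau+\delta^2)$ if $\zeta\ge25$. Thus $L_-=L$ unless $c_0<\zeta<25$.

**Theorem 2.3 (Lower bounds).** *There are positive universal constants $\rho_0,\kappa_0,n_0,c$ with the following property. Suppose that $\rho\ge\rho_0$, $\kappa\le\kappa_0$, $n\ge n_0$, $p\ge n^3$, $2p\le d\le p^2$, and that Assumption 2.4 holds. Then every estimator $\bar\beta$ satisfies*
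$$\sup_{P\in\mathcal P}P\Big(|\bar\beta-\beta^*|_2\ge \frac{cL_-}{\sqrt{k_2}}\Big)\ge\frac14,$$
$$\sup_{P\in\mathcal P}P\Big(|\bar\beta_1-\beta_1^*|\ge c\big\{n^{-1/2}+\tau L_-+\Phi(L_-)\big\}\Big)\ge\frac14.$$
*Both suprema may be restricted to jointly Gaussian models with $E\epsilon_i^2\ge1/2$.*

Theorems 2.1–2.3 prove (4). To state the consequence for inference, put
$$B_n=k_2\tau\big\{\tau+\min(\delta,\ \delta^2\sqrt V)\big\}.$$

**Corollary 2.1 (Uniform inference).** *Let $n\to\infty$ with $d\ge n$ and with $\rho,\kappa$ fixed.*

*(i) If $\sqrt nB_n=O(1)$, then $\tilde\beta_j$ is $\sqrt n$-consistent uniformly over $\mathcal P$, and for large $n$ it does not use $\tilde\Pi$.*

*(ii) If $\sqrt nB_n\to0$, then $\sqrt m(\tilde\beta_j-\beta_j^*)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$ and $\hat\sigma=O_p(1)$, uniformly over the models in $\mathcal P$ with $E(\epsilon_i^2\mid Z_i)\ge\kappa$.*

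*(iii) Under the conditions of Theorem 2.3, if $\sqrt nB_n$ is unbounded, no estimator of $\beta_1^*$ is $\sqrt n$-consistent uniformly over $\mathcal P$.*

For $V=\infty$ we have $nB_n^2\asymp k_1k_2^2\log^2d/n$. In that case, parts (i) and (ii) need only $E(Z_i^T\eta_i)=0$ in place of independence; see the remark in Section A.4.

## 3 Examples

The examples below evaluate (4) under the conditions of Theorem 2.3.

**Unrestricted correlation.** For $V=\infty$ there are three regimes.

| Regime | $l_2$ rate | Rate for one coefficient |
|---|---|---|
| $k_2\tau\le1$ and $k_1k_2\tau^2\le c_0$ | $\sqrt{k_2}\,\tau$ | $n^{-1/2}+k_2\sqrt{k_1}\,\tau^2$ |
| $k_1\tau\le1\le k_2\tau$ | $\sqrt{k_2}\,\tau$ | $k_2\tau^2+\sqrt{k_1k_2}\,\tau^{3/2}$ |
| $k_1\tau\ge1$ and $k_1k_2\tau^2\ge25$ | $k_1\sqrt{k_2}\,\tau^2$ | $k_1\sqrt{k_2}\,\tau^2$ |

In the first two rows the vector is estimated as accurately as with exogenous regressors, up to constants. This removes the factor $(|\beta^*|_1\vee1)\sqrt{k_1}$ from Zhu's bound. In the third row that bound does not tend to zero, yet consistency is still possible. There, one coefficient is as hard to estimate as the whole vector.

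**The jump.** Let $V=\infty$ and $k_1\gg k_2\gg1$. At $n=\lfloor k_1k_2\log d/25\rfloor$ the $l_2$ rate is $k_2^{-1/2}$. At $n=\lceil k_1k_2\log d/c_0\rceil$ it is $k_1^{-1/2}$. If $k_1=k_2^3$ and $d$ is polynomial in $n$, multiplying the sample size by a constant changes the rate from $n^{-1/8}$ to $n^{-3/8}$, up to logarithms. The same jump occurs under exact sparsity; see the remark in Section A.3.

**The effect of correlation on inference.** Let $k_1\asymp k_2\asymp n^{0.4}$ and $V=n^\nu$, with $d$ polynomial in $n$. Up to logarithms, the rate for one coefficient is $n^{-0.5}$ for $\nu\le0.4$, then $n^{-0.7+\nu/2}$ for $0.4\le\nu\le0.6$, and $n^{-0.4}$ for $\nu\ge0.6$. The $l_2$ rate is the same for all $\nu$, and so are the bounds on marginal error variances and instrument strength.

## 4 Future directions

We have determined the rates (4) as functions of both sparsity levels and the correlation of the first-stage errors. Several questions remain.

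- We locate the jump only up to a constant factor.
- The lower bounds require many more regressors and instruments than observations. Better rates may be available when $d$ is close to $n$.
- The complete rates concern approximate sparsity. Under exact sparsity we prove the upper bounds and the jump, but not every term of the lower bounds.
- The tuning constants depend on $\rho$ and $\kappa$. The intervals have optimal order of length, but we do not claim that their variance is efficient.

Finally, (4) is a worst case over all error distributions with a given $V$. It would be useful to know the rate for each fixed error covariance matrix.

## A Appendix: Main proofs

In Sections A.1 and A.2 we work on the event of Lemma B.1, on which Lemma B.2 also holds. Items (a)–(d) refer to Lemma B.1. "Bernstein's inequality" means (19).

### A.1 Proof for Theorem 2.1

**Step 1: preliminaries.** Let $A=\hat\Pi$, or let $A$ be a matrix computed from the first fold that satisfies (7). By Lemma B.2,
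$$\max_j|A_j|_2\le C,\qquad \tau|(A-\Pi^*)v|_1\le C\delta^2|v|_1\quad\text{for all }v.\tag{12}$$
Apply Bernstein's inequality to the three constraints in (6), conditioning on the first fold for the first one. It shows that $\beta^*$ is feasible outside an event of probability $C/d$.

Write $\Delta=\hat\beta(A)-\beta^*$ and $x=|\Delta|_2$. Feasibility of both vectors gives
$$|A^T\hat M_{(2)}\Delta|_\infty\vee|\hat M_{(2)}\Delta|_\infty\le2K_4\tau,\qquad \max_{l=1,2}\|X\Delta\|_{(l)}\le2K_4.\tag{13}$$
At most $k_2$ coordinates of $\beta^*$ exceed $\tau$ in absolute value, and the others have total $l_1$ norm at most $k_2\tau$. Since $|\hat\beta(A)|_1\le|\beta^*|_1$, it follows that
$$|\Delta|_1\le2\sqrt{k_2}\,x+2k_2\tau.$$
It therefore suffices to prove the $l_2$ bound. We may assume $x\ge\sqrt{k_2}\tau$. Then $\Delta\in\mathcal C$ and $\tau|\Delta|_1\le4c_0x$.

**Step 2: a bound valid for every $V$.** By (b) and (13), $\|\eta\Delta\|_{(2)}\le C(1+x)$. Hence (b) and (d) give
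$$\begin{aligned}(\Pi^*\Delta)^T\hat M_{(2)}\Delta&=\|X^*\Delta\|_{(2)}^2+\langle X^*\Delta,\eta\Delta\rangle_{(2)}\\&\ge\tfrac\kappa2x^2-C\tau^2|\Delta|_1^2-C\tau|\Delta|_1(1+x)\\&\ge\tfrac\kappa4x^2-C\sqrt{k_2}\,\tau x.\end{aligned}$$
Now write $\Pi^*=A-(A-\Pi^*)$. By (12) and (13), the left side is at most $C(\tau+\delta^2)|\Delta|_1$. Thus
$$x\le C\sqrt{k_2}(\tau+\delta^2).$$
This proves the theorem if $\zeta>c_0$. It also does so if $k_1\tau\le1$, since then $\delta^2\le\tau$.

**Step 3: the case $k_1\tau>1$ and $\zeta\le c_0$.** Let $v\in\mathcal C$ be a unit vector. Let $w$ be any vector with $|w|_2\le C$ and $\tau|w|_1\le C\delta^2|v|_1$. Since $\tau<\delta^2$, both $\tau|v|_1$ and $\tau|w|_1$ are at most $C\sqrt{k_2}\delta^2$. By (c), $\|\eta v\|_{(l)}\le C\sqrt{V\wedge k_2}$.

We have
$$(\Pi^*v+w)^T\hat M_{(l)}v=\langle X^*v+Zw,\ X^*v+\eta v\rangle_{(l)}.$$
Apply (a) to the two terms without $\eta$ and (d) to the other two. The result is
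$$\big|(\Pi^*v+w)^T(\hat M_{(l)}-M)v\big|\le C\zeta,\qquad l=1,2.\tag{14}$$

We claim that the matrix $A$ used by $\hat\beta$ satisfies
$$v^TA^T\hat M_{(2)}v\ge\kappa/4\quad\text{for all unit }v\in\mathcal C.\tag{15}$$

Suppose first that $k_2\delta^2\le c_0$, so that $A=\hat\Pi$. By Lemma B.2, $w=(\hat\Pi-\Pi^*)v$ has $|w|_2\le C\delta|v|_1\le C\sqrt{c_0}$. Hence $v^TA^TMv\ge\kappa-C\sqrt{c_0}$, and (14) gives (15).

Suppose next that $k_2\delta^2>c_0$. The matrix $\Pi^*$ satisfies (7). It satisfies (8) by (14) with $w=0$. It satisfies (9) because (a), (c) and (d), applied to coordinate vectors, give $|\Pi^{*T}\hat M_{(1)}-\Gamma|_\infty\le C\tau$. So $\tilde\Pi$ exists and satisfies (7) and (8). Apply (14) on both folds with $w=(\tilde\Pi-\Pi^*)v$. This gives $v^T\tilde\Pi^T\hat M_{(2)}v\ge\kappa/2-C\zeta$, and (15) follows.

Finally, (13) and (15) give $\kappa x^2/4\le2K_4\tau|\Delta|_1\le8K_4\sqrt{k_2}\,\tau x$. Hence $x\le C\sqrt{k_2}\tau$. $\square$

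### A.2 Proof for Theorem 2.2

Write $\Phi=\Phi(L)$. Assumption 2.4 gives $\delta\le1$ and $\delta^2L\le1$. Therefore $\Phi/L\ge\delta^2$, and $N(v)\ge(\tau+\delta^2)|v|_1$.

**Lemma A.1.** *For all $v\in\mathbb R^p$ simultaneously,*
$$|\hat\pi(v)-\Pi^*v|_2^2\le CN(v)\{N(v)+|v|_2\}.$$

*Proof.* All empirical norms refer to the first fold. Let $w=\hat\pi(v)-\Pi^*v$. By Lemma B.2, $\Pi^*v$ is feasible in (11). Hence
$$\tau|w|_1\le C\delta^2|v|_1,\qquad \|Zw\|^2\le2\langle Zw,\eta v\rangle.$$
By (b) and (d),
$$\tfrac\kappa2|w|_2^2\le C\delta^4|v|_1^2+C\delta^2|v|_1\|\eta v\|+C\tau|w|_2|v|_1.$$
It follows that $|w|_2^2\le CN(v)^2+CQ$, where $Q=\delta^2|v|_1\|\eta v\|$. We bound $Q$ according to which term attains the minimum in (3).

- If $\Phi=\delta L$, then (c) gives $Q\le C\delta^2|v|_1^2\le CN(v)^2$.
- If $\Phi=\delta^2\sqrt VL$, then (c) gives $Q\le C(\Phi/L)|v|_1(|v|_2+\tau|v|_1)\le CN(v)\{|v|_2+N(v)\}$.
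- If $\Phi=\delta\sqrt L$, use $\|\eta v\|\le\|Xv\|+C(|v|_2+\tau|v|_1)$, which follows from (b). Here $\delta^2=\Phi^2/L$, so $\delta^2|v|_1\|Xv\|\le N(v)^2$. The rest of $Q$ is at most $CN(v)\{|v|_2+N(v)\}$. $\square$

**Lemma A.2.** *Outside a further event of probability $C/d$, we have $|a|_2\le C$ and*
$$|(e_j-M^Ta)^Tv|\le CN(v)\quad\text{for all }v.$$

*Proof.* Let $\mathcal B=\{r:r^Tv\le N(v)\text{ for all }v\}$. This set is convex and symmetric, and it contains $[-\tau,\tau]^p$. Put $r_t=e_j-M^Ta_t$.

The vector $u_t$ is independent of block $t$, and that block has at least $m/(4(t+1)^2)$ observations. Apply Bernstein's inequality conditionally and take a union bound over the $pT\le d^2$ coordinates and blocks. Outside an event of probability $C/d$,
$$|(\hat M_{3,t}-M)^Tu_t|_\infty\le K_5(t+1)^2\tau|u_t|_2\quad\text{for all }t<T.$$
Consequently,
$$(\hat M_{3,t}-M)^Tu_t\in(\lambda_{t+1}-\lambda_t)\mathcal B,\qquad \hat r_t-r_t\in(\lambda_t-\lambda_0)\mathcal B.\tag{16}$$

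Define $h_T$ by the same formula as the other $h_t$. The optimality conditions say that $\hat r_t-h_t$ is the Euclidean projection of $\hat r_t$ on $\lambda_t\mathcal B$, and that $h_t^T(\hat r_t-h_t)=\lambda_tN(h_t)$. By (16),
$$\lambda_tN(h_t)\le h_t^T\hat r_t\le h_t^Tr_t+(\lambda_t-\lambda_0)N(h_t).$$
Therefore
$$N(h_t)\le|h_t|_2|r_t|_2/K_5.\tag{17}$$

Next, write
$$\hat r_{t+1}=(h_t-M^Tu_t)+\big\{(\hat r_t-h_t)-(\hat M_{3,t}-M)^Tu_t\big\}.$$
The term in braces lies in $\lambda_{t+1}\mathcal B$, and $|h_{t+1}|_2$ is the distance from $\hat r_{t+1}$ to that set. With $\alpha=1/(2\rho^2)$ we have $|I-\alpha\Gamma|_{op}\le1-\alpha\kappa$. Hence
$$|h_{t+1}|_2\le|h_t-M^Tu_t|_2\le(1-\alpha\kappa)|h_t|_2+\alpha|M|_{op}\,|\hat\pi(h_t)-\Pi^*h_t|_2.\tag{18}$$

Let $\vartheta=1-\alpha\kappa/2$. Choose $\theta\in(0,1]$, depending only on $\rho,\kappa$, such that $\theta|M|_{op}\le\kappa/2$. We show by induction that
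$$|h_t|_2\le\vartheta^t,\qquad |\hat\pi(h_t)-\Pi^*h_t|_2\le\theta|h_t|_2.$$
Suppose both statements hold at all indices $t'<t$. The first then holds at $t$, by (18) if $t>0$ and by $|h_0|_2\le|e_j|_2$ if $t=0$.

Also $|u_{t'}|_2\le C\vartheta^{t'}$ for $t'<t$. Thus $|a_t|_2+|r_t|_2\le C_*$, where $C_*$ depends only on $\rho$ and $\kappa$. By (17), $N(h_t)\le(C_*/K_5)|h_t|_2$. The constant in Lemma A.1 does not depend on $K_5$, so the second statement holds at $t$ once $K_5$ is large enough.

It follows that $|a|_2\le C_*$ and $\lambda_T\le C$. For $K_6$ large, $|h_T|_2\le n^{-1/2}\le\tau$, so $h_T\in\mathcal B$. Therefore
$$r_T=h_T+(\hat r_T-h_T)+(r_T-\hat r_T)\in(1+2\lambda_T)\mathcal B.\qquad\square$$

To finish the proof of the theorem, let $\Delta=\hat\beta-\beta^*$. Then
$$\tilde\beta_j-\beta_j^*=\langle Za,\epsilon\rangle_{(4)}+(e_j-M^Ta)^T\Delta-a^T(\hat M_{(4)}-M)\Delta.$$
By Lemma A.2 and Theorem 2.1, the second term is at most $CN(\Delta)\le C(\tau L+\Phi)$ in absolute value. The fourth fold is independent of $a$. Bernstein's inequality therefore bounds the third term by $C\tau|\Delta|_1\le C\tau L$, outside an event of probability $C/d$. The conditional mean and variance of the first term follow from Assumptions 2.1 and 2.2. $\square$

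### A.3 Proof for Theorem 2.3

We use the standard two-prior argument. Suppose that $\beta^*=0$ under one prior on $\mathcal P$, that $|\beta^*|_2\ge2\theta$ under another, and that the two laws of the sample are within $1/2$ in total variation. Then every estimator has $l_2$ error at least $\theta$ with probability at least $1/4$ under some model. The same holds for the first coordinate, with $|\beta_1^*|$ in place of $|\beta^*|_2$.

Each model below is described by one observation. The variables $G_1,G_2$ and the coordinates of $\xi\in\mathbb R^{1\times(p-1)}$ and $\xi'\in\mathbb R^{1\times p}$ are independent standard normal. The random set $S$, of size $q$, is drawn once for the whole sample as in Lemma B.3. Its indicator row vector is $\mathbf 1_S$. Instrument vectors are padded to dimension $d$ with independent standard normal variables.

**Step 1: the exogenous terms.** These bounds are known, and we include the argument for completeness. Take $q=k_2$, $\gamma=\tau/6$, and
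$$Y=G_2,\qquad X=\big(G_1,\ \gamma(G_1+G_2)\mathbf 1_S+\xi\big).$$
Let the regressors be their own instruments, so that $\eta=0$. Gaussian conditioning gives
$$\beta^*=\frac{\gamma}{1+\gamma^2k_2}\,(-\gamma k_2,\ \mathbf 1_S)^T,\qquad E\epsilon^2=\frac1{1+\gamma^2k_2}.$$
We have $\gamma^2k_2\le1/36$. Thus the covariance matrix of $X$ has eigenvalues in $[1/2,2]$, and $|\beta^*|_1\le k_2\tau$. So the model belongs to $\mathcal P$.

By Lemma B.3, the mixture over $S$ is within $o(1)$ of the model with $\gamma=0$, in which $\beta^*=0$. This gives the lower bounds $c\sqrt{k_2}\tau$ in $l_2$ and $ck_2\tau^2$ for $\beta_1^*$.

For the term $cn^{-1/2}$, take standard normal exogenous regressors and noise, and compare $\beta^*=0$ with $\beta^*=e_1/(2\sqrt n)$. The Kullback–Leibler divergence is $1/8$, so the total variation distance is at most $1/4$.

If $k_1<20$, then $L_-\le Ck_2\tau$ and $\Phi(L_-)\le\delta L_-\le Ck_2\tau^2$, and the proof is complete. Assume from now on that $k_1\ge20$.

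**Step 2: a block with a common shock.**

**Lemma A.3.** *Let $s<p$ be a perfect square, let $0<b\le1$, and suppose that*
$$1\le W\le\min\{s,V,\tau^{-2}\},\qquad sW\delta^4\ge148.$$
*Let $v=s^{-1/2}(e_2+\dots+e_{s+1})$. If $bW^{-1/2}(e_1+v)$ satisfies the condition on $\beta^*$ in Assumption 2.3, then $b/(2\sqrt W)$ is a lower bound for both losses.*

*Proof.* For every perfect square $s$ there is an 8-regular multigraph on $s$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$ (Gabber and Galil, 1981; Hoory, Linial and Wigderson, 2006, Theorem 8.2). Let $H$ be the identity minus one eighth of its adjacency matrix. Each column of $H$ has at most nine nonzero entries. The matrix annihilates constant vectors, and its other eigenvalues lie in $[0.1,2]$.

Set $q=\lceil36/(\tau^2W)\rceil$ and $\gamma=(qW)^{-1/2}$. Then $\gamma\le\tau/6$, and $q\le37/(\tau^2W)\le n$ for large $n$.

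Let $D=\{2,\dots,s+1\}$. The instruments are $Z^0\sim\mathcal N(0,I_p)$, independent of $(G_1,G_2,\xi,\xi')$, together with
$$Z'=\gamma(G_1+bG_2)\mathbf 1_S+\xi.$$
Define
$$Y=G_2,\qquad X_D=Z^0_DH+(\sqrt WG_1-Z_1^0)\,v_D^T+\xi'_D,\qquad X_j=Z_j^0+\xi_j'\quad(j\notin D).$$
We check that this is a model in $\mathcal P$, for the given $b$ and also for $b=0$.

*Main equation.* With $\beta^*=bW^{-1/2}(e_1+v)$ we have $X\beta^*=bG_1+\xi'\beta^*$. Thus
$$\epsilon=G_2-bG_1-\xi'\beta^*.$$
This error is uncorrelated with $Z^0$ and $Z'$, and its variance lies in $[1,4]$.

*First-stage errors.* Let $u=\mathbf 1_S^T/\sqrt q$. The regression of $\sqrt WG_1$ on the instruments is $\omega Z'u$, where
$$\omega=\{1+(1+b^2)/W\}^{-1}\in[1/3,1].$$
Its residual $F$ is independent of the instruments and has variance at most $W$. The first-stage error is $\eta=\xi'+Fv^T$. Each coordinate has variance at most $1+W/s\le2$. The largest eigenvalue of its covariance matrix is at most $1+W\le2V$.

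*Instrument strength.* The covariance matrix of the instruments has eigenvalues in $[1,3]$. For $y\in\mathbb R^p$,
$$|\Pi^*y|_2^2=(y_1-v^Ty)^2+|Hy_D|_2^2+\omega^2(v^Ty)^2+\sum_{j>s+1}y_j^2.$$
The third term controls $v^Ty$, the first then controls $y_1$, and the second controls the rest of $y_D$. So $|\Pi^*y|_2^2$ lies between two positive universal multiples of $|y|_2^2$.

*First-stage sparsity.* For $j\in D$, the vector $\pi_j^*$ has at most ten nonzero coefficients on $Z^0$. Its coefficients on $Z'$ have $l_1$ norm at most
$$\sqrt{q/s}\le\sqrt{37/(\tau^2Ws)}\le k_1\tau/2.$$
Its sum in Assumption 2.3 is therefore at most $10+k_1/2\le k_1$. The other columns are 1-sparse.

The joint law of $(Y,X,Z^0)$ depends on neither $b$ nor $S$. By Lemma B.3, for both values of $b$, the mixture over $S$ is within $o(1)$ of the single law in which $Z'=\xi$. The two-prior argument completes the proof. $\square$

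**Step 3: the term $\Phi(k_2\tau)$.** Let $L_0=k_2\tau$ and
$$W=\min\{V,\ \delta^{-2},\ (L_0\delta^2)^{-1}\}.$$
Assumption 2.4 gives $1\le W\le\tau^{-2}$. Let $s$ be the smallest perfect square that is at least $148/(W\delta^4)$. Then $W\le s\le592/(W\delta^4)<p$.

Take $b=L_0\sqrt W/(2\sqrt s)$. We have $b\le L_0W\delta^2\le1$. The vector $bW^{-1/2}(e_1+v)$ has $l_1$ norm at most $k_2\tau$, so it satisfies Assumption 2.3. Lemma A.3 gives the lower bound
$$\frac{L_0}{4\sqrt s}\ge cL_0\delta^2\sqrt W=c\,\Phi(k_2\tau).$$
Together with Step 1, this proves the theorem when $\zeta<25$.

**Step 4: the case $\zeta\ge25$.** Since $\zeta\le k_2\delta^2\le\sqrt{k_2}$, we have $k_2\ge625$. The largest perfect square $s\le k_2-1$ therefore satisfies $s\ge k_2/2$.

Take $b=1$ and $W=148/(s\delta^4)$. Then
$$1\le W\le\frac{296(V\wedge k_2)}{\zeta^2}\le\min\{V,s\}.$$
Moreover $W^2\le sW=148/\delta^4$, so $W\le\tau^{-2}$ because $k_1\ge20$. The coefficient vector has at most $k_2$ nonzero entries. Lemma A.3 gives the lower bound $c\sqrt{k_2}\delta^2$ for both losses.

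With Step 1, this proves the $l_2$ claim. For one coefficient, note that $\Phi$ is concave with $\Phi(0)=0$, and hence subadditive. Since $\Phi(k_2\delta^2)\le\sqrt{k_2}\delta^2$ and $\sqrt{k_2}\tau\le1$,
$$\tau L_-+\Phi(L_-)\le k_2\tau^2+\Phi(k_2\tau)+2\sqrt{k_2}\,\delta^2.$$
Each term on the right has been obtained as a lower bound. $\square$

**Remark (exact sparsity).** Let $V=\infty$, $k_1\ge300$ and $k_2\delta^2\ge300$. In Lemma A.3 take $b=1$, and let $W=s$ be the smallest perfect square that is at least $74/\delta^2$. Then $q\le k_1/2$ and $s+1\le k_2$, so both stages are exactly sparse. The resulting lower bound is $c\delta$. This is of order $k_2^{-1/2}$ when $n\asymp k_1k_2\log d$.

### A.4 Proof for Corollary 2.1

(i) If $\sqrt nB_n=O(1)$, then
$$k_2\{\tau+\min(\delta,\delta^2)\}=O\big((\log d)^{-1/2}\big).$$
Hence $k_2\tau\to0$ and $k_2\delta^2\to0$. For large $n$, Assumption 2.4 holds, $L=k_2\tau$ and $\hat\beta=\hat\beta(\hat\Pi)$. Also $\tau L+\Phi(L)\le B_n$. Now apply Theorem 2.2.

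(ii) The remainder in Theorem 2.2 is $o(n^{-1/2})$. Condition on the first three folds, on the events of Theorem 2.1 and Lemma A.2. We have
$$|1-a^TMe_j|\le CN(e_j)\to0,$$
so $c\le|a|_2\le C$. The variables $(Z_ia)\epsilon_i$, $i\in I_4$, are i.i.d. and centered. Their variance $\sigma^2$ is at least $\kappa^2|a|_2^2$, and their fourth moments are bounded. The Berry–Esseen theorem gives uniform asymptotic normality of $\sqrt m\langle Za,\epsilon\rangle_{(4)}/\sigma$.

Finally, the conditional expectation of $(Z_ia)^2(X_i\Delta)^2$ is at most $C|\Delta|_1^2\to0$. The triangle, Markov and Chebyshev inequalities then give $\hat\sigma/\sigma\to1$ in probability, uniformly.

(iii) If $k_2\tau\le1$, then $k_2\tau^2+\Phi(k_2\tau)=B_n$. If $k_2\tau>1$, then $k_2\tau^2>\tau$. The lower bound of Theorem 2.3 is therefore at least $c(B_n\wedge\tau)$. Since $\sqrt n\,\tau\to\infty$, the claim follows. $\square$

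**Remark.** Independence of $\eta_i$ and $Z_i$ is used only in Lemma B.1(d). Under $E(Z_i^T\eta_i)=0$, Bernstein's inequality gives the weaker bound
$$|\langle Uu,\eta v\rangle|\le C\tau|u|_1|v|_1.$$
This suffices for (i) and (ii) when $V=\infty$. Lemma B.2 is unchanged. The right side of (14) becomes $Ck_2(\tau+\delta^2)=o(1)$, whether or not $k_1\tau>1$, so Step 3 of Section A.1 applies to $\hat\Pi$. The proof of Lemma A.1 gives $|w|_2\le C\delta|v|_1\le CN(v)$, because here $\Phi(L)=\delta L$.

## B Technical lemmas

We use two standard inequalities (Vershynin, 2012, Propositions 5.10 and 5.16).

First, let $(U_i,U_i')$, $i\le n'$, be i.i.d. pairs of sub-Gaussian variables. With probability at least $1-2e^{-y}$,
$$\Big|\frac1{n'}\sum_iU_iU_i'-EU_1U_1'\Big|\le C|U_1|_\Psi|U_1'|_\Psi\Big(\sqrt{\frac y{n'}}+\frac y{n'}\Big).\tag{19}$$
Second, if the $U_i$ are also centered and $f$ is a fixed vector, then with the same probability
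$$\Big|\sum_if_iU_i\Big|\le C|U_1|_\Psi|f|_2\sqrt y.\tag{20}$$

**Lemma B.1.** *Under Assumptions 2.1, 2.2 and 2.4, the following hold with probability at least $1-C/d$, on each of the first two folds, for all $U,U'\in\{Z,X^*\}$ and all conformable $u,v$:*

*(a)* $|\langle Uu,U'v\rangle-E(U_iu)(U_i'v)|\le C\tau(|u|_1|v|_2+|u|_2|v|_1)+C\tau^2|u|_1|v|_1$;

*(b)* $\frac\kappa2|u|_2^2-C\tau^2|u|_1^2\le\|Uu\|^2\le C(|u|_2+\tau|u|_1)^2$;

*(c)* $\|\eta v\|\le C\min\{|v|_1,\ \sqrt V(|v|_2+\tau|v|_1)\}$;

*(d)* $|\langle Uu,\eta v\rangle|\le C\tau(|u|_1\|\eta v\|+|u|_2|v|_1)$.

Part (b) is familiar from Loh and Wainwright (2012). Part (d) does not involve $V$, and this is what makes the residual constraint in (6) effective. The proof uses Maurey's sampling argument, in the spirit of Oliveira (2016).

*Proof.* Let $\mathcal U_s$ be the set of averages of $s$ signed coordinate vectors, in dimension $p$ or $d$ as appropriate. It has at most $(2d)^s$ elements.

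By homogeneity, assume $|u|_1=|v|_1=1$. Let $\tilde u\in\mathcal U_s$ be the average of $s$ independent signed coordinate vectors with mean $u$. Define $\tilde v$ in the same way, independently. Every bilinear form evaluated at $(u,v)$ equals its expectation at $(\tilde u,\tilde v)$. Moreover, for every matrix $A$,
$$E|A\tilde u|_2^2\le|Au|_2^2+s^{-1}\max_j|A_j|_2^2.\tag{21}$$

(a) Apply (19) with $y=5s\log d$, and take a union bound over all $s\ge1$ and all pairs in $\mathcal U_s$. Outside an event of probability $C/d$, the deviation at any such pair is at most $C(\sqrt s\tau+s\tau^2)$ times the product of their $l_2$ norms. By (21), the deviation at $(u,v)$ is then at most
$$C(\sqrt s\,\tau+s\tau^2)(|u|_2^2+1/s)^{1/2}(|v|_2^2+1/s)^{1/2}.$$
Choosing $s=\lceil(|u|_2\vee|v|_2)^{-2}\rceil$ gives (a).

(b) Take $U'=U$ and $v=u$ in (a), and use $C\tau|u|_1|u|_2\le\frac\kappa2|u|_2^2+C'\tau^2|u|_1^2$.

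(c) By (19), $\max_j\|\eta e_j\|\le C$ outside an event of probability $C/d$. This gives the first bound. For $V<\infty$, the second follows by applying the argument for (a) to $\eta/\sqrt V$.

(d) Condition on $\eta$, which is independent of $U$. By (20) and the same union bound, outside an event of probability $C/d$,
$$|\langle Uu',\eta v'\rangle|\le C\sqrt s\,\tau|u'|_2\|\eta v'\|\quad\text{for all }s\ge1\text{ and }u',v'\in\mathcal U_s.$$
By (21) and $\max_j\|\eta e_j\|\le C$,
$$|\langle Uu,\eta v\rangle|\le C\sqrt s\,\tau(|u|_2^2+1/s)^{1/2}(\|\eta v\|^2+C/s)^{1/2}.$$
With $s=\lceil|u|_2^{-2}\rceil$, the right side is at most $C\tau(\|\eta v\|+|u|_2)$. $\square$

**Lemma B.2.** *Under Assumptions 2.1–2.4, on the first-fold event of Lemma B.1,*
$$\max_j|\hat\pi_j-\pi_j^*|_2\le C\delta,\qquad \max_j|\hat\pi_j-\pi_j^*|_1\le K_2k_1\tau.$$

*Proof.* Let $\lambda=K_1\tau$, $w=\hat\pi_j-\pi_j^*$ and $S=\{l:|\pi_{jl}^*|>\tau\}$. By (c) and (d), $|\langle Zw,\eta e_j\rangle_{(1)}|\le\lambda|w|_1/2$. Optimality in (5) then gives
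$$\|Zw\|_{(1)}^2+\lambda|w|_1\le4\lambda\big(|w_S|_1+|\pi^*_{j,S^c}|_1\big)\le4\lambda\big(\sqrt{k_1}|w|_2+k_1\tau\big).$$
If $|w|_2\ge\delta$, then $|w|_1\le8\sqrt{k_1}|w|_2$. By (b) and $\delta^2\le c_0$, we get $\|Zw\|_{(1)}^2\ge\kappa|w|_2^2/4$, and so $|w|_2\le C\delta$. In either case, the display gives $|w|_1\le Ck_1\tau$. $\square$

**Lemma B.3.** *Let $p\ge n^3$, $d\le p^2$, $1\le q\le n$ and $0\le\gamma\le\tau/6$. Fix $q$ disjoint groups of $J=\lfloor(p-1)/q\rfloor$ coordinates in $\{1,\dots,p-1\}$. Form $S$ by choosing one coordinate uniformly and independently from each group.*

*Let $(O_i,G_i)$, $i\le n$, be i.i.d., with $G_i$ centered normal of variance at most 2. Let $\xi_i$ be i.i.d. $\mathcal N(0,I_{p-1})$. Suppose that $S$, $(O_i,G_i)_i$ and $(\xi_i)_i$ are independent. Then the total variation distance between the laws of*
$$(O_i,\ \gamma G_i\mathbf 1_S+\xi_i)_{i\le n}\qquad\text{and}\qquad(O_i,\ \xi_i)_{i\le n}$$
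*tends to zero as $n\to\infty$, uniformly over these choices.*

*Proof.* Condition on $(O_i,G_i)_i$, and put $R=\gamma^2\sum_iG_i^2$. With probability tending to one, $\sum_iG_i^2\le4n$. On that event $e^R\le d^{1/9}\le p^{1/4}$.

Let $S'$ be an independent copy of $S$. Since $J\ge p/(2q)$, the second moment of the conditional likelihood ratio is
$$E\,e^{R|S\cap S'|}=\Big(1+\frac{e^R-1}{J}\Big)^q\le\exp\big(2n^2p^{-3/4}\big)\le\exp\big(2p^{-1/12}\big).$$
This tends to one. The conditional chi-square divergence therefore tends to zero, and so does the total variation distance. $\square$
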